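\documentclass[a4paper,10pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\dist}{\operatorname{dist}}

\title{\Large\textsc{Neurons with convex memory kernels -- An exact reduction to
circle maps}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Circle maps describe forced integrate-and-fire neurons whose only state variable
is the membrane potential. We show that this description remains exact in the
presence of any finite number of spike-triggered fatigue variables, even with
infinite memory. We assume a monotone firing rule, bounded firing rates, and a
quantitative convexity condition on the memory kernels that admits exponentials
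and integrable power laws. Linear neurons with an arbitrary passive dendrite and
somatic reset are included. For every input the spike trains in the attractor
interlace, and time acts on them by circle homeomorphisms. This gives a unique
firing frequency under ergodic forcing and zero entropy under periodic forcing.
Convexity cannot be omitted. For linear pacemakers receiving periodic inhibitory
pulses we deduce that almost every input frequency is mode-locked. With the
memory kernel $(1+t)^{-a}$, $a>1$, and exponentially decaying inhibition, the
unlocked frequencies have Hausdorff dimension exactly $2/(1+a)$.
\end{abstract}

\section{Introduction}

In 1964, Perkel and his collaborators reported that a pacemaker neuron may fire
faster when it is inhibited more often \cite{perkel}. These `paradoxical
segments' of the frequency curve are intervals of mode-locking. Their explanation
rests on the fact that, in the simplest integrate-and-fire models (IFM), each
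spike time is a monotone function of the previous one. For periodic input this
leads to a circle map, and the resulting theory is by now classical
\cite{khr,brette,granadoskrupa}. J\"ager \cite{jaeger} carried one of its central
conclusions, the uniqueness of the asymptotic firing frequency, over to ergodic
forcing processes (see \cite{kns} for almost periodic input). He expected this to
remain true for many other models.

All these results concern neurons that forget their past at every spike. Real
neurons do not. Their dendrites are not reset, and each spike triggers adaptation
currents and threshold changes on many time-scales \cite{bressloff,gk,kts}. The
state space then has high or infinite dimension, and there is no obvious reason
why a circle map should be relevant. Indeed, chaos is found in some models with a
single additional variable \cite{clp,rstv}. Few positive results seem to be known
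for forced models of this kind. For a two-dimensional model with a dynamic
threshold, Granados and Huguet \cite{granadoshuguet} obtain well-ordered periodic
orbits at certain parameters by a semi-rigorous contraction argument. Attracting
regions and reset-free orbits of the same model are analysed in \cite{bbs}. Our
aim is to identify a structural condition under which the reduction to the circle
is exact, in any dimension, for any input and without any smallness assumption.
This condition is the convexity of the memory kernels. We first describe the
class of models.

Each spike increases a number of \emph{fatigue variables} $w=(w_1,\ldots,w_d)$.
Its contribution to $w_i$ after time $t$ is given by a kernel $\eta_i(t)$. We
assume that there are $b>0$ and $\beta>2$ such that for each $i$
\begin{equation}\tag{C}
 \eta_i(t)=\int_t^\infty k_i(v)\,dv, \quad\text{where } 0\le k_i\in L^1(0,\infty)
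 \text{ and } (b+v)^\beta k_i(v) \text{ is non-increasing.}
\end{equation}
For smooth kernels decreasing to zero this reads $(b+t)\eta_i''\ge\beta|\eta_i'|$.
The condition is preserved by positive linear combinations, by increasing $b$ and
by decreasing $\beta$. It holds for $e^{-at}$ with any $\beta$ and $b=\beta/a$,
and for $(1+t)^{-a}$, $a>1$, with $b=1$ and $\beta=1+a$.

Everything else, including the external input, is contained in a \emph{firing
rule} $\Phi$. If the neuron is reset at time $s$ and its fatigue then follows the
continuous curve $w:[s,\infty)\to\R^d$, the next spike occurs at time
$\Phi(s,w)\in[s,\infty]$. We require that a neuron which was reset earlier and is
less fatigued does not fire later:
\begin{equation}\tag{M}
 s\le s' \ \text{ and } \ w\le w' \text{ on } [s',\Phi(s',w')]
 \quad\Longrightarrow\quad \Phi(s,w)\le\Phi(s',w') .
\end{equation}
Vectors are compared componentwise. No continuity of $\Phi$ is assumed.

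An initial condition consists of a time $t_0$ and signed measures
$\sigma_1,\ldots,\sigma_d$ on $(-\infty,t_0]$, which represent earlier activity.
For an exponential kernel, this just amounts to an arbitrary value of $w_i(t_0)$.
The \emph{response} of the neuron is the sequence
\begin{equation}\label{e.response}
 t_{n+1}=\Phi(t_n,w^n),\qquad
 w^n_i(t)=\int\eta_i(t-u)\,d\sigma_i(u)+\sum_{j=1}^n\eta_i(t-t_j),
\end{equation}
with $t_{n+1}=\infty$ if $t_n=\infty$. Its \emph{spike train} is the measure
$\xi=\sum_{n\ge1}\delta_{t_n}$ on $\R$. The response is \emph{$K$-bounded} if
$\xi$ and all $|\sigma_i|$ give mass at most $K$ to every interval $(u,u+1]$, and
\emph{bounded} if this holds for some $K$. As in \cite{jaeger}, we exclude
arbitrarily fast firing:
\begin{equation}\tag{B}
 \text{there is $K_0$ such that all responses with $\sigma=0$ are $K_0$-bounded.}
\end{equation}

There are two main families of examples (see Section~\ref{Models}). The first
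consists of the \emph{linear neurons}, or spike response models \cite{gk,kts},
\begin{equation}\label{e.linear}
 \Phi(s,w)=\inf\{t\ge s+\delta \mid U(t)\ge w_1(t)+\ldots+w_d(t)\},
\end{equation}
with an upper semicontinuous input $U$ that is bounded above and a refractory
period $\delta\ge0$. It contains the leaky IFM, and more generally every passive
compartmental neuron with bounded input currents in which only the soma is reset.
The second consists of the nonlinear IFM
\begin{equation}\label{e.nonlinear}
 \dot V=F(t,V,w(t)),\qquad V(t^+)=V_r \ \text{ if } \ V(t)\ge V_u(t,w(t)),
\end{equation}
in which fatigue lowers $F$ and raises the threshold $V_u$, and in which
$F(t,V_r,w)\ge0$. It contains the theta neuron with any number of adaptation
currents of any strength.

The \emph{attractor} $\A$ is the closure, in the vague topology, of the set of all
limits of sequences of spike trains whose responses are $K$-bounded for a common
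$K$ and whose initial times tend to $-\infty$. In particular, it contains every
bounded bi-infinite spike train that obeys the firing rule. Two spike trains
$\xi,\xi'$ \emph{interlace} if $|\xi(I)-\xi'(I)|\le1$ for all bounded intervals
$I$. We write $S_t\xi(I)=\xi(I+t)$. Further, we let $N_\xi(t)=\xi((0,t])$ for
$t\ge0$ and $N_\xi(t)=-\xi((t,0])$ for $t<0$, and define
\begin{equation}\label{e.H}
 H(\xi)=\frac12\int_\R N_\xi(t)\,e^{-|t|}\,dt \ \bmod 1 \ \in \ \T^1=\R/\Z .
\end{equation}

\begin{thm}\label{t.main}
Suppose that {\rm(C)}, {\rm(M)} and {\rm(B)} hold.
\begin{itemize}
\item[(a)] Let $\xi,\xi'$ be the spike trains of two $K$-bounded responses with
initial times at most $u_0$, and let $\Delta(u)=\xi((u_0,u])-\xi'((u_0,u])$. For
all $L\ge1$ and $E\ge u_0+L$ there is an integer $p$ such that
\begin{equation}\label{e.main}
 \int_{E-L}^E\dist\bigl(\Delta(u),\{p,p+1\}\bigr)\,du \ \le \ C\,(E-u_0)^{2-\beta},
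\end{equation}
where $C$ depends only on $K,L,b$ and $\beta$.
\item[(b)] $\A$ is non-empty and compact, and any two of its elements interlace.
\item[(c)] $H$ embeds each of the sets $S_t\A$ into $\T^1$. There are
orientation-preserving circle homeomorphisms $g_t$ with
$H\circ S_t=g_t\circ H$ on $\A$. They have lifts $G_t$ such that
$G_t(x)-x-N_\xi(t)$ is bounded, uniformly in $t\in\R$, $\xi\in\A$ and the lift $x$
of $H(\xi)$.
\end{itemize}
\end{thm}

Note that the constant in (\ref{e.main}) does not depend on the input, on the
number of fatigue variables or on their strength, except through $K$.

In order to treat random input, let $(\Theta,\mathcal B,\mu)$ be a probability
space with a measurable, measure-preserving flow $\theta\mapsto\theta\cdot t$, as
in \cite{jaeger}. A \emph{forced neuron} is a family of rules $\Phi_\theta$ with
\[
 \Phi_\theta(s+t,w(\,\cdot-t))=\Phi_{\theta\cdot t}(s,w)+t ,
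\]
such that the response with $t_0=0$ and $\sigma=0$ depends measurably on $\theta$.
A single rule is \emph{$T$-periodic} if $\Phi(s+T,w(\,\cdot-T))=\Phi(s,w)+T$.

\begin{thm}\label{t.coding}
Suppose that {\rm(C)}, {\rm(M)} and {\rm(B)} hold, in part {\rm(a)} with kernels
and $K_0$ independent of $\theta$.
\begin{itemize}
\item[(a)] For a neuron forced by an ergodic flow there is a number $\nu$ such
that, for $\mu$-almost every $\theta$, all bounded responses satisfy
$\lim_{n\to\infty}n/t_n=\nu$.
\item[(b)] If $\Phi$ is $T$-periodic, then all bounded responses have the same
firing frequency $\nu$. The map $S_T:\A\to\A$ is conjugate to the restriction of a
circle homeomorphism with rotation number $T\nu$ to a compact invariant set. In
particular, it has zero topological entropy. If $T\nu=p/q$ in lowest terms, all
its periodic points have least period $q$. If $T\nu$ is irrational, it is uniquely
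ergodic.
\item[(c)] For any fixed rule $\Phi$, let $\xi$ be a random element of $\A$ with
an arbitrary distribution, and let $\Lambda(t)=\mathbb E\,N_\xi(t)$. Then the
process $N_\xi$ has the same law as $t\mapsto\lfloor\Lambda(t)+\varphi\rfloor$,
where $\varphi$ is uniformly distributed on $[0,1)$.
\end{itemize}
\end{thm}

Part (c) describes repeated presentations of one stimulus, after transients have
died out. The neuron behaves like a perfect integrator of its own trial-averaged
activity, and one random phase accounts for all variability between trials. A
spike count whose mean has fractional part $f$ has variance $f(1-f)$, the least
value possible for an integer-valued variable. Variances close to this minimum
have been observed experimentally \cite{ruyter}.

The next result shows that no non-convex kernel can be added to the class (C).

\begin{thm}\label{t.converse}
Let $\eta:[0,\infty)\to\R$ be continuous and not convex, with
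$\eta(t)=O(t^{-\gamma})$ for some $\gamma>1$. Then there are two exponential
kernels and a periodic firing rule satisfying {\rm(M)} and {\rm(B)} such that the
neuron with these three kernels has two periodic spike trains in $\A$ that do not
interlace.
\end{thm}

We do not claim that a non-convex kernel always has this effect on its own, nor
that convexity without the quantitative bound in (C) is sufficient.

Finally, we return to the experiment of \cite{perkel}. Consider the linear neuron
(\ref{e.linear}) with $\delta=0$ and a single kernel $\eta$, which may be a sum of
many others. It has a constant drive $c>0$ and receives an inhibitory pulse every
$T$ units of time, so that
\begin{equation}\label{e.pulses}
 U(t)=c-\sum_{j\in\Z,\ jT<t}\zeta(t-jT).
\end{equation}
For pulses of charge applied to the soma of a passive neuron, $\zeta$ is a
multiple of $\eta$. Let $\nu(T)$ be the firing frequency. We call $T$
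\emph{locked} if $T\nu(T)$ is constant in a neighbourhood of $T$. If in addition
$\nu(T)>0$, the output frequency is locally proportional to the frequency $1/T$ of
the inhibition, so that $T$ lies in a paradoxical segment.

\begin{thm}\label{t.paradox}
Suppose that $\eta$ and $\zeta$ are strictly positive and satisfy {\rm(C)}. Then
the set of unlocked periods has Hausdorff dimension at most $2/\beta$. In
particular, almost every $T$ with $\nu(T)>0$ lies in a paradoxical segment. If
moreover $k=-\eta'$ satisfies
\begin{equation}\label{e.tail}
 \liminf_{t\to\infty}\,t^\beta k(t)>0,
\end{equation}
then the dimension equals $2/\beta$.
\end{thm}

Thus the dimension is zero when $\eta$ and $\zeta$ are finite sums of
exponentials with positive coefficients. It equals $2/(1+a)$ when
$\eta(t)=(1+t)^{-a}$, $a>1$, and $\zeta$ is exponential. For circle maps with gaps
or flat pieces, statements on measure zero and dimension zero go back to Keener
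\cite{keener} and Veerman \cite{veerman}.

The role of convexity has a well-known parallel in statistical mechanics. Ground
states of chains with convex interactions are well-ordered \cite{hubbard,aubry}.
For the lattice gas with power-law repulsion, Bak and Bruinsma found a complete
devil's staircase with the same exponent $2/(1+a)$ \cite{bak,bruinsma}. Those
results concern minimisers of an energy. We use no variational principle, and
Theorem~\ref{t.main} applies to the whole attractor, including its unstable
orbits.

\section{The order of spike times revisited}\label{Revisited}

This section is informal and only explains the idea. If $\Phi$ does not depend on
$w$, then (M) says that $t_n\mapsto t_{n+1}$ is monotone. Two responses $(s_n)$
and $(t_n)$ can then never change their order, however their spikes are labelled,
and this is precisely the interlacing property.

With memory, a weaker statement survives. As the kernels are non-increasing, a
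response that was ahead at \emph{all} previous spikes is less fatigued and stays
ahead. This is a no-passing rule of the type known from driven elastic media
\cite{middleton}. It says nothing about two histories that are not comparable, and
such responses can overtake each other.

Let $D$ be the difference of the two spike counts, so that $D>0$ when the first
response is ahead. Its primitive $Y$ is, roughly, the accumulated lead
$\sum_j(t_j-s_j)$. We shall see that the first response can be overtaken at time
$\tau$ only if $\int_{-\infty}^\tau k_i(\tau-u)D(u)\,du<0$ for some $i$. For smooth
kernels, an integration by parts turns this into
\[
 \int_0^\infty\eta_i''(v)\,\bigl(Y(\tau)-Y(\tau-v)\bigr)\,dv<0 .
\]
If all kernels are convex, this is impossible when $Y(\tau)$ is a record value.
(This is the summation by parts behind the classical majorisation inequalities
\cite{marshall}.) Hence, once the accumulated lead leaves its previous range, the
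order is settled for ever. The margin in (C) allows us to insert a decaying weight
into the definition of $Y$. The range created in the remote past then becomes
small, and the two responses must be almost ordered.

\section{Interlacing of spike trains}\label{Interlacing}

Consider two responses $(s_n)$ and $(t_n)$ as in Theorem~\ref{t.main}(a), with
spike trains $\xi,\xi'$ and initial data $\sigma,\sigma'$. Fix $p\in\Z$ and let
$D=\Delta-p$. Shifting the labels of the second response, we may assume that
\[
 D(u)=A(u)-B(u),\qquad A(u)=\max\{n\mid s_n\le u\},\quad B(u)=\max\{n\mid t_n\le u\}
\]
for $u\ge u_0$. Let $\lambda_i=(\sigma_i+\xi)-(\sigma_i'+\xi')$, and let $D_i$ be
the function on $\R$ with $D_i(y)-D_i(x)=\lambda_i((x,y])$ that equals $D$ on
$[u_0,\infty)$. Then
\begin{equation}\label{e.growth}
 |D_i(y)-D_i(x)|\le4K(|y-x|+1).
\end{equation}
Since $k_i(v)=O(v^{-\beta})$ and $\beta>2$, all integrals below converge
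absolutely.

\begin{lem}\label{l.overtake}
Suppose that $s_n\le t_n\le t_{n+1}<s_{n+1}$ and $t_n\ge u_0$. Then there are
$\tau\in[t_n,t_{n+1}]$ and $i$ such that
$\int_{-\infty}^\tau k_i(\tau-u)D_i(u)\,du<0$.
\end{lem}

\begin{proof}
Let $w,w'$ be the fatigue curves with $s_{n+1}=\Phi(s_n,w)$ and
$t_{n+1}=\Phi(t_n,w')$. By (M) there are $\tau\in[t_n,t_{n+1}]$ and $i$ with
$w_i(\tau)>w_i'(\tau)$. In both responses the spikes with label at most $n$ lie in
$(-\infty,\tau]$, and any further spike in this interval is located at $\tau$.
Therefore
\[
 w_i(\tau)-w_i'(\tau)=\int_{(-\infty,\tau]}\eta_i(\tau-u)\,d\lambda_i(u)
 -\eta_i(0)D(\tau).
\]
By Fubini's Theorem, the integral equals
$\int_{-\infty}^\tau k_i(\tau-u)\bigl(D(\tau)-D_i(u)\bigr)du$. Hence
$w_i(\tau)-w_i'(\tau)=-\int_{-\infty}^\tau k_i(\tau-u)D_i(u)\,du$.
\end{proof}

For $u\le E$ we now define
\[
 \psi(u)=(b+E-u)^{-\beta},\qquad Y_i(u)=\int_{u_0}^u\psi D_i,\qquad
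 Z=\max_i\int_{-\infty}^{u_0}\psi|D_i| .
\]
On $[u_0,E]$ all the $Y_i$ coincide with one function $Y$. On $(-\infty,u_0]$ we
have $|Y_i|\le Z$.

\begin{lem}\label{l.record}
Suppose that $Y$ exceeds $Z$ somewhere on $[u_0,E]$, and let
$x=\inf\{u\ge u_0\mid Y(u)>Z\}$. Then $D\ge0$ on $[x,E]$. The same holds with
$-Y,-D$ in place of $Y,D$.
\end{lem}

\begin{proof}
We have $Y(x)=Z$. As $D$ is a right-continuous step function, $D(x)>0$. Suppose
for a contradiction that there is a first time $y\in(x,E]$ with $D(y)<0$. For
$j=A(x)$ we have $s_j\le x<t_j$. For $j'=B(y)$ we have $t_{j'}\le y<s_{j'}$ and
$j'>A(y)\ge j$. Let $n+1$ be the first label after $j$ with $t_{n+1}<s_{n+1}$.
Then $s_n\le t_n$ and $x<t_n\le t_{n+1}\le y$. Let $\tau\in(x,y]$ and $i$ be given
by Lemma~\ref{l.overtake}.

The function $Y_i$ is at most $Z$ on $(-\infty,x]$ and non-decreasing on
$[x,\tau]$. Consequently
\begin{equation}\label{e.tails}
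 \int_u^\tau\psi D_i\ \ge\ 0\qquad\text{for all } u\in[-\infty,\tau].
\end{equation}
Now let $m(u)=k_i(\tau-u)/\psi(u)$ for $u<\tau$. With $v=\tau-u$,
\[
 m(u)=(b+v)^\beta k_i(v)\cdot\Bigl(1+\frac{E-\tau}{b+v}\Bigr)^\beta .
\]
Both factors are non-negative and non-increasing in $v$. Hence each set
$\{m>r\}$ is empty or an interval with right endpoint $\tau$, and
(\ref{e.tails}) gives
\[
 \int_{-\infty}^\tau k_i(\tau-u)D_i(u)\,du
 =\int_0^\infty\Bigl(\int_{\{m>r\}}\psi D_i\Bigr)dr\ \ge\ 0 .
\]
This contradicts the choice of $\tau$ and $i$. The last statement follows by
exchanging the two responses.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.main}(a)]
Let $J=[E-L,E]$ and write $D^\pm=\max\{\pm D,0\}$. We claim that
\begin{equation}\label{e.min}
 \min\Bigl\{\int_JD^+,\int_JD^-\Bigr\}\ \le\ \varepsilon:=C'(E-u_0)^{2-\beta}
\end{equation}
with $C'=C'(K,L,b,\beta)$. We may assume that $D$ takes both signs on $J$. Then
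(\ref{e.growth}) gives $|D_i(u)|\le4K(E-u+1)$ for $u\le u_0$, so that
\[
 Z\ \le\ 4K\int_{E-u_0}^\infty(v+1)(b+v)^{-\beta}\,dv
 \ \le\ \frac{8K}{\beta-2}\,(E-u_0)^{2-\beta}.
\]
Let $x$ be the infimum of the times in $[u_0,E]$ with $|Y|>Z$, or $x=E$ if there
are none. By Lemma~\ref{l.record}, $D$ has only one sign on $[x,E]$, say $D\ge0$.
The set $\{u\in J\mid D(u)<0\}$ is then contained in $[u_0,x)$ and consists of at
most $2K(L+1)+1$ intervals. On each of them $\int\psi|D|\le2Z$, because $|Y|\le Z$
on $[u_0,x]$. Since $\psi\ge(b+L)^{-\beta}$ on $J$, this proves (\ref{e.min}).

So far $p$ was arbitrary. Now choose it as the largest integer with
$\int_J(\Delta-p)^-\le\varepsilon$. Then (\ref{e.min}), applied to $p+1$, yields
$\int_J(\Delta-p-1)^+\le\varepsilon$. The sum of these two integrals is the left
side of (\ref{e.main}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.main}(b)]
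A sequence of $K$-bounded spike trains has a vaguely convergent subsequence, so
$\A\ne\emptyset$ by (B). Let $\xi_m\to\xi$ and $\xi_m'\to\xi'$ be two sequences as
in the definition of $\A$, and fix $J=[E-L,E]$. After subtracting suitable
integers, the functions $N_{\xi_m}-N_{\xi_m'}$ converge to $N_\xi-N_{\xi'}$
boundedly and almost everywhere on $J$. The right side of (\ref{e.main}) tends to
zero. Hence $N_\xi-N_{\xi'}$ takes values in a set $\{p,p+1\}$ almost everywhere on
$J$, and by right-continuity everywhere on $[E-L,E)$. As $J$ is arbitrary,
$N_\xi-N_{\xi'}$ has oscillation at most one on $\R$, which means that $\xi$ and
$\xi'$ interlace.

The same argument shows that interlacing passes to the closure. Finally, all
elements of $\A$ interlace with a fixed one. Their masses on unit intervals are
therefore uniformly bounded, and $\A$ is compact.
\end{proof}

\section{Construction of the circle maps}\label{Construction}

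\begin{proof}[Proof of Theorem~\ref{t.main}(c)]
Let $\widehat\A=\{N_\xi+j\mid\xi\in\A,\ j\in\Z\}$. The difference of two of these
functions is integer-valued with oscillation at most one, so it does not change
sign. Thus
\begin{equation}\label{e.order}
 \widehat\A \text{ is totally ordered by pointwise comparison.}
\end{equation}
Since its elements are right-continuous,
$\widehat H(N)=\frac12\int N(t)e^{-|t|}dt$ is strictly increasing on
$\widehat\A$. Moreover $\widehat H(N+1)=\widehat H(N)+1$, so $H$ is injective on
$\A$. A spike at time $u$ contributes $\frac12e^{-u}$ to $H$ if $u>0$, and
$-\frac12e^u$ if $u\le0$. Modulo one this is continuous in $u$, and it decays
exponentially. Hence $H$ is continuous on $\A$, and an embedding by compactness.
The same applies to $S_t\A$.

Let $X_t\subseteq\R$ be the preimage of $H(S_t\A)$. It is closed and invariant
under integer translations. The map $N\mapsto N(\,\cdot+t)$ preserves the order
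and commutes with the addition of integers. It therefore induces an increasing
bijection $G_t:X_0\to X_t$ with $G_t(x+1)=G_t(x)+1$. Such a bijection matches the
gaps of $X_0$ with those of $X_t$. Extending it affinely to the gaps, we obtain
the lift of a circle homeomorphism $g_t$ with $g_t\circ H=H\circ S_t$. For
$x=\widehat H(N_\xi)$,
\[
 G_t(x)-x=\frac12\int_\R\bigl(N_\xi(u+t)-N_\xi(u)\bigr)e^{-|u|}\,du=N_\xi(t)+O(1),
\]
because the elements of $\A$ have uniformly bounded mass on unit intervals.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.coding}]
(a) Fix integers $K\ge K_0$ and $L\ge2$, and choose $E\ge L$ with
$CE^{2-\beta}<1$, where $C$ is the constant in (\ref{e.main}). Let $a(\theta)$ be
the number of spikes in $(E-L,E]$ of the response to $\Phi_\theta$ with $t_0=0$
and $\sigma=0$. This is a bounded measurable function.

Let $\xi$ be the spike train of any $K$-bounded response to $\Phi_\theta$. For
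$\tau\ge t_0$, compare it with the response that starts at $\tau$ with $\sigma=0$.
By (\ref{e.main}), both the first and the last unit interval of the window
$[\tau+E-L,\tau+E]$ contain a point at which $\Delta\in\{p,p+1\}$. Hence
\[
 \bigl|\,\xi((\tau+E-L,\tau+E])-a(\theta\cdot\tau)\bigr|\ \le\ 2K+1 .
\]
The integral of the first term over $\tau\in[t_0,t]$ is $LN_\xi(t)+O(1)$. By
Birkhoff's Ergodic Theorem, for $\theta$ in a set of full measure that does not
depend on the response, all limit points of $N_\xi(t)/t$ as $t\to\infty$ lie
within $(2K+1)/L$ of the constant $\frac1L\int a\,d\mu$. We intersect these sets
over all $K$ and $L$. Any two bounded responses, for any two $\theta$ in the
intersection, are $K$-bounded for a common $K$. Letting $L\to\infty$ shows that
$N_\xi(t)/t$ converges for both, to the same limit $\nu$. This is equivalent to
$n/t_n\to\nu$.

(b) Translation by $T$ maps responses to responses, so $S_T\A=\A$. Thus $H$
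conjugates $S_T$ to the restriction of $g_T$ to $H(\A)$. We use the following
classical facts \cite{kh}. A lift $G$ of an orientation-preserving circle
homeomorphism has a rotation number $\rho$ with $|G^n(x)-x-n\rho|<1$ for all $x$
and $n$. The homeomorphism has zero entropy. All its periodic points have least
period $q$ if $\rho=p/q$ in lowest terms, and it is uniquely ergodic if $\rho$ is
irrational.

It remains to identify the rotation number $\rho$ of $G_T$. On $X_0$ we have
$G_T^n=G_{nT}$, and therefore
\begin{equation}\label{e.deviation}
 \sup\bigl\{|N_\xi(t)-\rho t/T| \ \big| \ \xi\in\A,\ t\in\R\bigr\}<\infty .
\end{equation}
If $\xi$ belongs to a bounded response, all limit points of $S_{nT}\xi$ as
$n\to\infty$ lie in $\A$. Hence $\limsup_n|\xi((nT,nT+mT])-m\rho|$ is bounded
independently of $m$. Summing over consecutive windows and letting $m\to\infty$
gives $N_\xi(t)/t\to\rho/T$.

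(c) For fixed $t$, the variable $N_\xi(t)$ takes values in a set of two
consecutive integers. Its law is thus determined by its mean, and equals that of
$\lfloor\Lambda(t)+\varphi\rfloor$. By (\ref{e.order}), the events
$\{N_\xi(t)\ge m\}$ with $t\in\R$, $m\in\Z$ are totally ordered by inclusion. The
same is true of the events $\{\lfloor\Lambda(t)+\varphi\rfloor\ge m\}$. In both
families the probability of a finite intersection is the least of the individual
probabilities. Hence all finite-dimensional distributions agree.
\end{proof}

\section{Examples and counterexamples}\label{Models}

\emph{Linear neurons.} Since $U$ is upper semicontinuous, a finite infimum in
(\ref{e.linear}) is attained, and (M) follows at once. Suppose that
$\eta=\sum_i\eta_i$ is not identically zero, and choose $h>0$ with $\eta(h)>0$. If
$m\ge1$ spikes fall into an interval of length $h$, the firing condition at the
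last of them bounds $(m-1)\eta(h)$ by $\sup U$ plus the size of the initial terms
in (\ref{e.response}). Hence (B) holds, and every response whose initial data have
uniformly bounded variation on unit intervals is bounded.

\medskip
\emph{Passive dendrites.} A passive compartmental neuron obeys
$\mathsf C\dot V=-\mathsf GV+I(t)$ in $\R^d$. The capacitance matrix $\mathsf C$
is positive and diagonal, the conductance matrix $\mathsf G$ is symmetric and
positive definite, and $I$ is bounded and measurable. When the somatic potential
$V_1$ reaches $V_u$ it is reset to $V_r<V_u$, and the other components remain
unchanged \cite{bressloff}.

Let $v_1,\ldots,v_d$ be an orthonormal basis of eigenvectors of
$\mathsf C^{-1/2}\mathsf G\mathsf C^{-1/2}$, with eigenvalues $a_i>0$ and first
components $v_{i1}$. By linearity, a reset lowers $V_1$ after time $t$ by
$\sum_i\eta_i(t)$, where
\[
 \eta_i(t)=(V_u-V_r)\,v_{i1}^2\,e^{-a_it}.
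\]
These kernels satisfy (C). Let $V_u+U$ be the first component of the unique
solution without resets that is bounded on $\R$. Any other initial state changes
$V_1$ by a combination of those $e^{-a_it}$ with $v_{i1}\ne0$. It is therefore
represented by multiples $\sigma_i$ of $\delta_{t_0}$. Thus
$V_1=V_u+U-\sum_iw_i$, and we obtain (\ref{e.linear}) with $\delta=0$.

\medskip
\emph{Nonlinear neurons.} In (\ref{e.nonlinear}), let $F$ be locally bounded,
measurable in $t$, continuous in $w$ and locally uniformly Lipschitz in $V$. We
assume that $F$ is non-increasing in each $w_i$ for $V\ge V_r$ and that
$F(t,V_r,w)\ge0$. Let $V_u$ be continuous and non-decreasing in each $w_i$.

Take $(s,w)$ and $(s',w')$ as in (M), with solutions $V$ and $\widetilde V$
starting from $V_r$, and suppose that $t'=\Phi(s',w')<\Phi(s,w)$. Neither solution
drops below $V_r$, so $V(s')\ge\widetilde V(s')$. The comparison theorem for scalar
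equations gives
\[
 V(t')\ge\widetilde V(t')\ge V_u(t',w'(t'))\ge V_u(t',w(t')),
\]
a contradiction. Thus (M) holds. Suppose further that, for some $\varepsilon>0$,
$V_u(t,0)\ge V_r+\varepsilon$ and $F(t,V,0)$ is bounded above on
$\R\times[V_r,V_r+\varepsilon]$. Then interspike intervals are bounded below
whenever $w\ge0$, and (B) follows.

One example is the theta neuron with bounded input and adaptation, for which
$F=1-\cos V+(1+\cos V)(I(t)-\sum_iw_i)$ and $V_u=-V_r=\pi$. Another is the leaky
IFM $F=-aV+I(t)$ with bounded $I\ge0$, $V_r=0$ and $V_u=1+\sum_iw_i$. Models whose
additional variables are driven by the subthreshold potential, such as those in
\cite{rstv,granadoshuguet,bbs}, are in general not covered.

\begin{proof}[Proof of Theorem~\ref{t.converse}]
As $\eta$ is continuous and not convex, there are $r>0$ and $v>2r$ with
$\eta(v)+\eta(v-2r)<2\eta(v-r)$. Choose $h$ and $r'$ slightly larger than $r$, such
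that $h+r'<v$ and
\begin{equation}\label{e.nonconvex}
 \eta(v)+\eta(v-h-r')\ <\ \eta(v-r)+\eta(v-h).
\end{equation}
Let $0<r''<r'-r$. For large $T$ consider the spike trains
\[
 \xi=\{0,\ h+r',\ v\}+T\Z,\qquad \xi'=\{r,\ h,\ v+r''\}+T\Z .
\]
They do not interlace, since $[r,h]$ contains two spikes of $\xi'$ and none of
$\xi$.

We claim that at each $y\in\xi\cup\xi'$ the train that fires at $y$ has strictly
less fatigue from earlier spikes than the other one, for at least one of three
kernels. By periodicity there are six cases.
\begin{itemize}
\item At $y=v$ we use $\eta$. Earlier periods contribute $O(T^{-\gamma})$, so
(\ref{e.nonconvex}) proves the claim for large $T$. We now fix $T$.
\item At $y=h$ we use $e^{-at}$ with small $a$. The fatigue of $\xi$ minus that of
$\xi'$ is
\[
 e^{-ah}\Bigl(1-e^{ar}+
 \frac{1+e^{a(h+r')}+e^{av}-e^{ar}-e^{ah}-e^{a(v+r'')}}{e^{aT}-1}\Bigr),
\]
which tends to $(r'-r-r'')/T>0$ as $a\to0$.
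\item At the remaining four times the most recent spike belongs to the other
train, and we use $e^{-a't}$ with large $a'$.
\end{itemize}
Let $i(y)$ be the index of the kernel used at $y$, and let $\ell(y)$ be the
corresponding fatigue of the train that fires there. Define $\Phi(s,w)$ as the
first $y>s$ in $\xi\cup\xi'$ with $w_{i(y)}(y)\le\ell(y)$. This rule is
$T$-periodic and satisfies (M) and (B), and both trains obey it.
\end{proof}

\section{Estimates needed for the paradoxical segments}\label{Paradox}

We work under the assumptions of Theorem~\ref{t.paradox} and measure time in units
of $T$. The pulses then arrive at the integers, and the firing frequency becomes
$R(T)=T\nu(T)$. For a non-decreasing sequence $x=(x_j)$ and $u\ge x_{n-1}$, let
\[
 W_n^T(x,u)=\sum_{j<n}\eta\bigl(T(u-x_j)\bigr)
 +\sum_{j\in\Z,\ j<u}\zeta\bigl(T(u-j)\bigr)-c .
\]
After the spikes $x_j$, $j<n$, the neuron fires at the first $u\ge x_{n-1}$ with
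$W_n^T(x,u)\le0$. If $T<T'$ range over a compact subset of $(0,\infty)$ and $x$ has
at most $K$ points in each unit interval, there are constants $c_0,C_0>0$ with
\begin{equation}\label{e.twist}
 c_0(T'-T)\ \le\ W_n^T(x,u)-W_n^{T'}(x,u)\ \le\ C_0(T'-T).
\end{equation}
The lower bound comes from the pulse with $u-j\in(1,2]$, since the slope of
$\zeta$ is bounded away from zero on bounded intervals. The upper bound holds
because $v|\eta'(v)|$ and $v|\zeta'(v)|$ are $O((1+v)^{1-\beta})$ on $(0,\infty)$.

\begin{lem}\label{l.compare}
\begin{itemize}
\item[(a)] If $(x_n)_{n\ge1}$ satisfies $W_n^T(x,x_n)\le0$ for all $n$, then
$\limsup n/x_n\le R(T)$.
\item[(b)] If $(x_n)_{n\in\Z}$ has boundedly many points in unit intervals and
$W_n^T(x,u)>0$ whenever $x_{n-1}\le u<x_n$, then
$\liminf_{n\to\infty}n/x_n\ge R(T)$.
\item[(c)] $R$ is non-decreasing and continuous, and its range contains $[0,1]$.
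\end{itemize}
\end{lem}

\begin{proof}
The function $W_n^T$ is non-decreasing in each $x_j$. By induction, the response
with $t_0=x_1$ and $\sigma=0$ satisfies $t_n\le x_n$ in case (a). Likewise, the
response with $t_0=x_0$ and $\sigma=\sum_{j\le0}\delta_{x_j}$ satisfies
$t_n\ge x_n$ in case (b). Both have frequency $R(T)$ by
Theorem~\ref{t.coding}(b).

(c) Let $T<T'$. A response for $T$ with $\sigma=0$ satisfies the hypothesis of (a)
for $T'$, so $R(T)\le R(T')$. Conversely, such a response for $T'$ satisfies
$W_n^T\le\varepsilon:=C_0(T'-T)$ at its spikes. We go through these spikes in
order. We keep a spike if $W^T$, computed from the spikes kept so far, is
non-positive there, and discard it otherwise. By (a), the spikes that are kept
have upper frequency at most $R(T)$. At a discarded spike, the previously
discarded ones contribute less than $\varepsilon$ to $W^T$. Since $\eta>0$, the
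least distance between discarded spikes tends to infinity as $\varepsilon\to0$.
This proves continuity.

For small $T$ we have $\sum_{j\ge1}\zeta(jT)>c$, and hence $R(T)=0$. For large $T$,
part (a) applies to $x_n=n$ and gives $R(T)\ge1$.
\end{proof}

We also need a decay estimate for contractions with long memory.

\begin{lem}\label{l.green}
Let $P=(P_{nj})_{n,j\in\Z}$ vanish for $j\ge n$ and satisfy
$0\le P_{nj}\le C(n-j)^{-\beta}$ for $j<n$, with row sums at most $\lambda<1$. Then
$Q=\sum_{m\ge0}P^m$ satisfies $Q_{nj}\le C'(n-j)^{-\beta}$ for $j<n$, where $C'$
depends only on $C,\lambda$ and $\beta$.
\end{lem}

\begin{proof}
We may take $j=0$. The numbers $y_n=Q_{n0}$ satisfy $y_0=1$ and
$y_n=\sum_{0\le i<n}P_{ni}y_i$ for $n\ge1$, so $y_n\le1$. Choose $\kappa\in(0,1)$
with $\lambda'=\lambda\kappa^{-\beta}<1$. Then
\[
 y_n\ \le\ \lambda\max_{\kappa n\le i<n}y_i
 +C\bigl((1-\kappa)n\bigr)^{-\beta}\sum_{0\le i<n}y_i ,
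\]
where an empty maximum is zero. If the last term is at most $Mn^{-s}$ for all
$n\ge1$, with $0<s\le\beta$, induction gives $y_n\le Mn^{-s}/(1-\lambda')$. As
$y_i\le1$, this applies with $s=\beta-1>1$. Hence $\sum_iy_i$ is bounded, and the
same argument applies with $s=\beta$.
\end{proof}

\begin{prop}\label{p.closing}
Suppose that $R(T)$ is irrational, and let $\alpha=1/R(T)$. There are
$c_1,C_1>0$ with the following property. If $p,q$ are coprime, $q$ is sufficiently
large and
\begin{equation}\label{e.pq}
 \frac1{2q}\ <\ e:=q\alpha-p\ <\ \frac6q ,
\end{equation}
then $R(T+C_1q^{-\beta})\ge q/p$. If (\ref{e.tail}) holds, then also
$R(T+c_1q^{-\beta})\le q/p$.
\end{prop}

\begin{proof}
We write $W=W^T$. Constants may depend on $T$, but not on $p$ and $q$.

\medskip
\emph{A reference train.} Consider the response with $t_0=0$ and $\sigma=0$, and
let $f(u)$ be the value of $W$ at $u$, computed from the spikes strictly before
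$u$. This function is left-continuous. It jumps up by $\eta(0)$ after each spike
and by $\zeta(0)$ after each pulse. By convexity, its total decrease during a time
$h\le1$ is at most a constant times
\[
 \sum_{i\ge0}\bigl[(\eta+\zeta)(Ti)-(\eta+\zeta)(Ti+Th)\bigr],
\]
which tends to zero with $h$. Between spikes $f$ is positive. By left-continuity,
$f\ge0$ on $(0,\infty)$, and $f=0$ at every spike in $(0,\infty)$. Consequently,
for some $h>0$, these spikes are at least $h$ apart and lie in the closed set
$\Z+[h,1]$. The input is continuous on this set.

Let $t=(t_n)_{n\in\Z}\in\A$ be a limit of integer translates of this response. By
(\ref{e.deviation}) it is indeed bi-infinite, and $t_n-n\alpha$ is bounded. Passing
to the limit, we obtain
\begin{equation}\label{e.reference}
 t_n-t_{n-1}\ge h,\qquad W_n(t,t_n)=0,\qquad
 W_n(t,u)\ge0\ \text{ for } u\in[t_{n-1},t_n].
\end{equation}
The integer translates of $t$ also lie in $\A$. By (\ref{e.order}), the sequence
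$(t_{n+m}-l-t_n)_{n\in\Z}$ therefore does not change sign, for any $m,l\in\Z$. Its
mean is $m\alpha-l$. Since $\alpha$ is irrational, we conclude that
\begin{equation}\label{e.birkhoff}
 t_m-l<t_n\quad\Longrightarrow\quad m\alpha-l<n\alpha\qquad(m,n,l\in\Z).
\end{equation}

\medskip
\emph{Bounded overlap.} Let $s_n=t_{n-q}+p$ and $d_n=t_n-s_n$. The $d_n$ are
non-negative with mean $e$. Let $J_n=[s_n,t_n)$. A set of $q$ consecutive indices
will be called a \emph{block}.

Fix $y\in\R$ and a block $\{n_0+i\mid0\le i<q\}$, and consider the pairs $(n,l)$
with $n$ in the block, $l\in\Z$ and $y+l\in J_n$. For two such pairs $(n,l)$ and
$(m,l')$ we have $t_{m-q}+p-l'<t_n-l$. By (\ref{e.birkhoff}), this gives
$(m\alpha-l')-(n\alpha-l)<e$. For $n=n_0+i$,
\[
 n\alpha-l=n_0\alpha+(ip/q-l)+ie/q .
\]
Hence the numbers $ip/q-l$ lie in an interval of length $2e<12/q$. They are
distinct multiples of $1/q$, so there are at most $12$ pairs. We call $n$
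\emph{critical} if $J_n$ contains an integer. Integrating over $y\in[0,1)$, and
taking $y=0$, we find that
\begin{equation}\label{e.overlap}
 \text{each block satisfies } \textstyle\sum d_n\le12
 \text{ and contains at most $12$ critical indices.}
\end{equation}

\medskip
\emph{Contraction.} If $n$ is not critical, no pulse separates $s_n$ from $t_n$.
The sum over the pulses therefore decreases by at least $\gamma d_n$ between these
times, for a constant $\gamma>0$. As $W_n(t,t_n)=W_n(s,s_n)=0$, we obtain
\[
 \gamma d_n\ \le\ \sum_{j<n}\bigl[\eta(T(t_n-t_j))-\eta(T(s_n-s_j))\bigr]
 \ =\ \sum_{j<n}k_{nj}(d_j-d_n),
\]
with difference quotients $0\le k_{nj}\le Tk(Th(n-j))\le C(n-j)^{-\beta}$. Let
$P_{nj}=k_{nj}/(\gamma+\sum_ik_{ni})$ for such $n$, and $P_{nj}=0$ for critical
$n$. Then $P$ satisfies the assumptions of Lemma~\ref{l.green}, with constants
independent of $q$. Moreover $d\le Pd+12\chi$, where $\chi$ is the indicator
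function of the critical indices. Since $d$ is bounded, iteration gives
\begin{equation}\label{e.contraction}
 d_n\ \le\ C\sum_{j<n,\ j\text{ critical}}(n-j)^{-\beta}
 \qquad\text{for all non-critical } n .
\end{equation}

\medskip
\emph{Closing up a block.} Given a block, we relabel $t$ so that the block is
$\{-q+1,\ldots,0\}$, and repeat it periodically:
\[
 x_{j+mq}=t_j+mp\qquad(-q<j\le0,\ m\in\Z).
\]
For large $q$ we have $e<\alpha$, so $x_1\ge x_0$ by (\ref{e.birkhoff}). Thus $x$
is non-decreasing, has uniformly boundedly many points in unit intervals, and has
frequency $q/p$. It agrees with $t$ on the block, and before the block
\begin{equation}\label{e.past}
 x_{j-mq}-t_{j-mq}=\sum_{i=0}^{m-1}d_{j-iq}\ \ge\ 0\qquad(-q<j\le0,\ m\ge1).
\end{equation}
By periodicity, it suffices to estimate $W_n(x,\cdot)$ for $-q<n\le0$.

\medskip
\emph{The first inequality.} Let $\ell=\lfloor q/30\rfloor$. By (\ref{e.overlap}),
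for large $q$ there are $2\ell$ consecutive non-critical indices. We choose the
block so that these are $-2\ell<j\le0$. Then (\ref{e.overlap}) and
(\ref{e.contraction}) yield
\begin{equation}\label{e.small}
 d_j\ \le\ C\sum_{m\ge0}(\ell+mq)^{-\beta}\ \le\ Cq^{-\beta}
 \qquad(-\ell<j\le0).
\end{equation}
In particular $x_1-x_0\ge h-d_0\ge h/2$, so all gaps of $x$ are at least $h/2$.
By (\ref{e.reference}) and (\ref{e.past}),
\[
 W_n(x,x_n)\ \le\ C\sum_{m\ge1}\ \sum_{-q<j\le0}(n-j+mq)^{-\beta}
 \sum_{i=0}^{m-1}d_{j-iq}.
\]
The terms with $m\ge2$ sum to at most $\sum_{m\ge2}12m((m-1)q)^{-\beta}$, which is
$O(q^{-\beta})$ as $\beta>2$. For $m=1$ we use $n-j+q\ge1-j$. The terms with
$j\le-\ell$ then sum to at most $12\ell^{-\beta}$, and those with $j>-\ell$ sum to
$O(q^{-\beta})$ by (\ref{e.small}). Hence $W_n(x,x_n)\le Cq^{-\beta}$.

By (\ref{e.twist}), $W_n^{T'}(x,x_n)\le0$ for $T'=T+C_1q^{-\beta}$ and suitable
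$C_1$. This remains true when the $x_j$ with $j\le0$ are omitted, so
Lemma~\ref{l.compare}(a) gives $R(T')\ge q/p$.

\medskip
\emph{The second inequality.} The sums of the $d_j$ over blocks have mean
$qe>1/2$. This time we choose a block with $\sum d_j\ge1/2$. Let
$u\in[x_{n-1},x_n)\subseteq[t_{n-1},t_n)$. Using (\ref{e.reference}), and keeping
only the terms with $m=1$ in (\ref{e.past}), we obtain
\[
 W_n(x,u)\ \ge\ \sum_{-q<j\le0}
 \bigl[\eta(T(u-x_{j-q}))-\eta(T(u-t_{j-q}))\bigr]
 \ \ge\ \frac T2\,k\bigl(T(t_0-t_{-2q})\bigr).
\]
Since $t_0-t_{-2q}=2q\alpha+O(1)$, condition (\ref{e.tail}) bounds this from below
by a positive multiple of $q^{-\beta}$. By (\ref{e.twist}), $W_n^{T'}(x,u)>0$ for
$T'=T+c_1q^{-\beta}$ and small $c_1$. Lemma~\ref{l.compare}(b) now gives
$R(T')\le q/p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.paradox}]
Let $p_i/q_i$ be the convergents of an irrational $\alpha>0$, and let
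$e_i=|q_i\alpha-p_i|$. Recall that they lie alternately below and above $\alpha$,
that $|p_iq_{i+1}-p_{i+1}q_i|=1$, and that the $e_i$ decrease and satisfy
$1/2<q_{i+1}e_i<1$. Moreover $\log q_{i+1}/\log q_i\to1$ for almost every $\alpha$
\cite{khinchin}. For each $i$ with $p_{i+1}/q_{i+1}<\alpha$, let
\[
 p=2p_{i+1}-p_i,\qquad q=2q_{i+1}-q_i .
\]
These numbers are coprime, $q_{i+1}\le q<2q_{i+1}$ and $q\alpha-p=2e_{i+1}+e_i$.
Hence (\ref{e.pq}) holds. Further, $q/p-1/\alpha=e/(p\alpha)$ lies between two
positive multiples of $q^{-2}$.

Let $\mathcal I=\{T\mid R(T)\notin\mathbb Q\}$, and let $s>2/\beta$. By
Proposition~\ref{p.closing}, for each $T\in\mathcal I$ there are arbitrarily small
$r>0$ with
\[
 R(T+r)-R(T)\ \ge\ r^s .
\]
In particular, all points of $\mathcal I$ are unlocked. Any other unlocked point
is an endpoint of one of the countably many rational level sets of $R$. It
therefore suffices to determine the dimension of $\mathcal I$.

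Consider the part of $\mathcal I$ in a compact subinterval of $(0,\infty)$. Cover
it by intervals $[T-r,T+r]$ as above, with all radii as small as we like. By the
Vitali covering lemma, there is a disjoint subfamily whose fivefold enlargements
still cover. Over this subfamily, $\sum r^s$ is bounded by the increment of the
monotone function $R$ on a fixed compact interval. Hence
$\dim_H\mathcal I\le s$, and so $\dim_H\mathcal I\le2/\beta<1$.

Now assume (\ref{e.tail}) and let $0<s<2/\beta$. Suppose that $\alpha=1/R(T)$ is
irrational with $\log q_{i+1}/\log q_i\to1$. For small $r$, take the largest of the
above values of $q$ with $r\le c_1q^{-\beta}$. Then $q=r^{-1/\beta+o(1)}$, and
Proposition~\ref{p.closing} gives
\[
 R(T+r)-R(T)\ \le\ Cq^{-2}\ \le\ r^s\qquad\text{for all sufficiently small } r .
\]
Let $\mathcal I_m$ be the set of $T\in\mathcal I$ with $R(T+r)-R(T)\le r^s$ for all
$0<r\le1/m$. By Lemma~\ref{l.compare}(c), the sets $R(\mathcal I_m)$ cover almost
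all of $[0,1]$, so one of them has dimension one. The restriction of $R$ to
$\mathcal I_m$ is locally H\"older continuous with exponent $s$. For this $m$ we
therefore have $\dim_H\mathcal I_m\ge s$. Thus $\dim_H\mathcal I=2/\beta$.
\end{proof}

\end{document}
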